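# VALUE CHANNELS DO NOT POOL THEIR BITS: READ COMPLEXITY OF THE WORST QUERY UNDER INDEPENDENT KV-CACHE ROUNDING

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform error of a quantized key–value cache is a supremum over a query family, and a reader incurs it only after locating a bad query. We bound what $T$ adaptive reads can locate when the rounding errors are independent, centered and bounded, with one spacing per token. If each of the $d$ value channels is reported separately with $p$ bits, a reader can steer toward $2^{Tpd}$ different queries. We prove that its expected Euclidean error is nevertheless at most a constant times the Bernoulli width of the worst fixed subfamily of $2^{Tp}$ queries. With $r$ the fixed-query fluctuation scale, the error is therefore $O(r\sqrt{d+Tp})$, whereas counting bits gives $O(r\sqrt{dTp})$. Under hidden subtractive dither the same bound holds with $p=2$, even for exact real responses. Under stochastic rounding, one exact response reveals the worst query of any compact convex family. An explicit attention family attains these rates for all $d$, $p$ and $T\ge2$, until they saturate at the uniform error. The proofs rest on a Chevet inequality for the conditional mean of a sign matrix whose columns remain independent after observation.

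## 1 Introduction

Rounding fixes the errors in an attention cache, and every read exposes some information about them. Write the error of token $i$ in channel $j$ as $h_iX_{ij}$, where $h_i$ is the grid spacing and $X\in[-1,1]^{n\times d}$. An attention family $\mathcal A$ gives a coefficient set $S=\{a\odot h:a\in\mathcal A\}$, and the query $s\in S$ has output error $X^\top s$. Anonymous (2026) shows that the worst-input uniform error of stochastic rounding is, within a factor of two, the Bernoulli width

$$\mathcal B_d(S)=\mathbb E\sup_{s\in S}\|\varepsilon^\top s\|_2\asymp\sqrt d\,r(S)+\mathfrak b_d(S). \tag{1}$$

Here $\varepsilon$ is an $n\times d$ matrix of independent signs and $r(S)=\sup_{s\in S}\|s\|_2$. The flat width is $\mathfrak b_d(S)=\mathbb E\sup_{s\in S}\langle\varepsilon u_0,s\rangle$, with $u_0=d^{-1/2}(1,\dots,1)$. That paper justifies the supremum in two ways. It covers adaptive queries (Proposition 4 there), and on selection families with $d=1$ a reader can find the maximizer from exact responses (Proposition 25 there).

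How much of Eq. (1) can a reader reach in $T$ reads? The usual answer counts transcripts. At $p$ bits per channel there are $2^{Tpd}$ of them, so the error is $O(r(S)\sqrt{Tpd})$. This count leaves open that $d$ channels speed up the search by a factor of $d$.

We show that the factor $d$ can be removed from the count. The error is at most a constant times

$$\mathcal B_d^{[k]}(S)=\sup\{\mathcal B_d(S'):S'\subset S,\ 1\le|S'|\le2^k\},\qquad k=Tp. \tag{2}$$

The columns of $X$ remain independent given the transcript, and each has a conditional mean of length $O(\sqrt k)$. A large error requires these $d$ vectors to align. They do align for some transcripts. Our structure theorem shows that no strategy makes such transcripts likely.

**Contributions.** (i) A Chevet inequality for conditional means under observations that keep the columns independent, with no dependence on $n$ (Theorem 6). (ii) The bound Eq. (2) for every family, for channelwise $p$-bit reads and for exact reads of noise with bounded density (Theorem 9). (iii) A lower bound on the number of reads needed to find a bad query (Corollary 10). (iv) A family and a reader showing that the resulting rates cannot be improved (Theorem 11).

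**Related work.** Bounds on adaptive bias by description length or mutual information are due to Dwork et al. (2015) and Russo & Zou (2016). They give the $\sqrt{Tpd}$ rate above. For Gaussian matrices and exact linear reads, rotation invariance removes adaptivity, as in the matrix–vector lower bounds of Simchowitz et al. (2018). That invariance is unavailable for signs and for uniform dither.

The closest methods come from two-party communication. Chakrabarti & Regev (2012) compare the mass of a rectangle under correlated and independent Gaussians, and we borrow this idea. Hadar et al. (2019) give an information-theoretic treatment. Girish et al. (2023) control the inner product of two conditional means after lifting signs to Gaussians. Lemma 5 is a shifted form of the entropic Talagrand inequality (Conforti & Ripani, 2020), and related couplings appear in Bai et al. (2023). The density bound in Appendix B is Ball's (1989) argument; see also Rudelson & Vershynin (2015). We know of no earlier operator-norm bound of the form of Theorem 6.

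## 2 First reduction: reads become product observations

**Setup.** Throughout, $X\in[-1,1]^{n\times d}$ has independent centered entries and columns $X^1,\dots,X^d$. The set $S\subset\mathbb R^n$ is bounded, with $r(S)>0$. Stochastic rounding of any fixed input produces such an $X$. So does subtractive dither without overload, whose errors are uniform on $[-\frac12,\frac12]$. The reader may know the keys and the unrounded values, but not the rounding randomness.

For a bounded symmetric $U\subset\mathbb R^d$, put $\|z\|_U=\sup_{u\in U}\langle z,u\rangle$ and $g(U)=\mathbb E\|\gamma\|_U$, where $\gamma$ is standard Gaussian. The Euclidean case is $U=S^{d-1}$, with $r(U)=1$ and $g(U)\le\sqrt d$. The constants $c,C$ and those in $\asymp$ are absolute, and $\log$ is natural.

**Definition 1 (Reader).** A reader makes $T\ge1$ reads $s_1,\dots,s_T\in S$ and then outputs $\hat s\in S$. Each choice is a Borel function of the earlier responses and of independent randomness. We consider two models, each with a budget $k$.

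- *Digital.* Read $t$ returns $\phi_{tj}(\langle X^j,s_t\rangle)$ for every channel $j$. The maps $\phi_{tj}:\mathbb R\to\{1,\dots,2^p\}$, with $p\ge1$, are arbitrary Borel maps and may be chosen adaptively. The budget is $k=Tp$.
- *Exact.* Read $t$ returns $X^\top s_t$, and every entry of $X$ has a density bounded by $\kappa$. Necessarily $\kappa\ge\frac12$. The budget is $k=T\lceil\log_2(4\kappa)\rceil$, which is $2T$ for dither.

Conditioning on the reader's own randomness reduces every upper bound to deterministic readers.

**Definition 2 (Product observation).** A random variable $\Pi$ is a *product observation* of the sign matrix $\varepsilon$ if the columns $\varepsilon^1,\dots,\varepsilon^d$ are conditionally independent given $\Pi$. Let $f_j$ be the conditional density of $\varepsilon^j$ with respect to the uniform law on $\{\pm1\}^n$, and let $D_j$ be its relative entropy. Both are functions of $\Pi$. The observation has *leakage at most $k$* if $\mathbb Ee^{D_j/2}\le e^k$ for every $j$. We write $M=\mathbb E[\varepsilon\mid\Pi]$, with columns $m_j$.

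**Theorem 3 (First reduction).** For every deterministic reader in either model, there are a sign matrix $\varepsilon$ and a product observation $\Pi$ of leakage at most $4k$ such that $\hat s$ is a function of $\Pi$. Moreover, for every bounded symmetric $U$,

$$\mathbb E\|X^\top\hat s\|_U\le\mathbb E\|M^\top\hat s\|_U+\sqrt{\pi/2}\,r(S)\,g(U). \tag{3}$$

*Proof idea.* Round $X$ stochastically to signs that the reader never sees. Once a transcript is fixed, so are the queries, and each response constrains a single column. Exact responses carry infinite information about $X$. They carry only $O(k)$ per column about the hidden signs, because their density given those signs is bounded (Appendix B). □

**Remark 4 (Exact reads of discrete noise).** The density assumption cannot be dropped. Suppose that $X$ takes finitely many values and $S$ is compact and convex. For two values $x,x'$, the equation $(x-x')^\top s=0$ either holds throughout $S$ or confines $s$ to a proper affine subspace of the affine hull of $S$. Finitely many such subspaces do not cover $S$. A single read outside them determines $X^\top s$ for every $s\in S$, and hence the worst query.

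## 3 The structure theorem

The level-one inequality gives $\|m_j\|_2^2\le2D_j$. This controls the Frobenius norm of $M$ at the scale $\sqrt{kd}$. To control the operator norm we need to know how each conditional law responds to a weak common signal. Let $P_af(z)=\mathbb Ef(az+\sqrt{1-a^2}\,W)$, where $W$ is standard Gaussian in $\mathbb R^n$.

**Lemma 5 (One column).** Let $f$ be a bounded probability density with respect to the standard Gaussian law on $\mathbb R^n$, with mean $m$ and relative entropy $D$. For $|a|<1$, $w\in\mathbb R^n$ and a standard Gaussian $Z$,

$$\mathbb E\log P_af(w+Z)\ge\frac{a}{1-a^2}\langle m,w\rangle-\frac{a^2}{1-a^2}\Big(\frac{\|w\|_2^2}2+D\Big). \tag{4}$$

The gain is linear in $a$ and the entropy cost is quadratic. Spreading a signal over the channels therefore adds their means but only averages their entropies.

**Theorem 6 (Chevet inequality for conditional means).** For every product observation and every fixed $u\in S^{d-1}$,

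$$\mathbb E\exp\Big(\frac{\|Mu\|_2^2}{2\pi}-\sum_{j}u_j^2D_j\Big)\le1. \tag{5}$$

If the leakage is at most $k$, with $k\ge1$, then for every bounded symmetric $U\subset\mathbb R^d$,

$$\mathbb E\sup_{u\in U}\|Mu\|_2\le C\big[g(U)+r(U)\sqrt k\,\big]. \tag{6}$$

In particular, $\mathbb E\|M\|_{\rm op}\le C(\sqrt d+\sqrt k)$.

*Proof idea.* Plant a hidden Gaussian vector in all columns, with strength about $u_j$ in column $j$. The likelihood ratio of $\Pi$ between the planted and original models has mean one. By Lemma 5 it dominates the integrand of Eq. (5) pointwise. Chaining in $u$ gives Eq. (6) (Appendix C). □

**Remark 7 (Limits of the theorem).** There is no pointwise version. If $\Pi$ reveals $k$ rows and they happen to be all ones, then $D_j=k\log2$ and $\|M\|_{\rm op}=\sqrt{kd}$. Nor can leakage be replaced by mutual information. Revealing $kd$ entries of one uniformly chosen column gives $\mathbb ED_j=k\log2$, while $\|M\|_{\rm op}=\sqrt{kd}$ always.

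For flat directions, Eq. (5) involves only the total entropy. This yields a communication lower bound.

**Corollary 8 (Finding a common direction).** Suppose that player $j$ holds $\varepsilon^j$, and that a blackboard protocol with at most $B$ bits in total outputs a unit vector $\hat s$. Then

$$\mathbb E\,\frac1d\sum_j|\langle\varepsilon^j,\hat s\rangle|\le C\big(1+\sqrt B/d\big).$$

An average correlation $\lambda\ge2C$ thus costs $\Omega(\lambda^2d^2)$ bits, for every $n$. The level-one inequality alone gives $\Omega(\lambda^2d)$.

## 4 Second reduction: readers become subfamilies

**Theorem 9 (Second reduction).** In either model of Definition 1, every reader with budget $k$ satisfies

$$\mathbb E\|X^\top\hat s\|_2\le C\,\mathcal B_d^{[k]}(S). \tag{7}$$

For every bounded symmetric $U\subset\mathbb R^d$ it also satisfies

$$\mathbb E\|X^\top\hat s\|_U\le C\,r(S)\big[g(U)+r(U)\sqrt k\,\big]. \tag{8}$$

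*Proof idea.* Theorems 3 and 6 give Eq. (8). For Eq. (7), Bernoulli minoration supplies $2^k$ queries that approximate $S$ up to an $\ell_1$ remainder and an $\ell_2$ remainder. Boundedness controls the first remainder and Theorem 6 controls the second (Appendix D). □

Eq. (8) is Chevet's bound with the Gaussian width of $S$ replaced by $r(S)\sqrt k$. In the Euclidean norm, a reader with $k\le d$ stays within a constant factor of the fixed-query scale $\sqrt d\,r(S)$, however large the family is.

**Corollary 10 (Read complexity).** In either model, expected Euclidean error $\lambda\,r(S)$ with $\lambda\ge C\sqrt d$ requires $k\ge c\lambda^2$. For a concrete case, take unit spacings and the selection family that splits mass $1/G$ freely within each of $G$ pairs of tokens. Under subtractive dither, reaching a fraction $\delta$ of its expected uniform error requires $T\ge c\delta^2G-d$ exact reads.

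*Proof.* The first claim is Eq. (8). For the second, $r(S)=G^{-1/2}$, so a reader's error is at most $C\sqrt{(d+T)/G}$. The first channel alone gives uniform error at least $\mathbb E\max\{X_{11},X_{21}\}=1/6$. □

Proposition 25 of Anonymous (2026) uses $G+1$ exact reads on this family. Under dither that count is optimal up to a constant, and as many as $cG$ channels do not reduce its order. Under stochastic rounding, Remark 4 lowers it to one.

**Sharpness.** Let $\Delta_n$ be the probability simplex. Take unit spacings and

$$\mathcal A_n=\{a\in\Delta_n:\|a\|_2\le2/\sqrt n\}.$$

This is the closure of a softmax family with one basis key per token.

**Theorem 11 (The rates are attained).** Let $n,T\ge2$. In the digital model let $X$ be a sign matrix. In the exact model let its entries be uniform on $\{x:1-\frac1{2\kappa}\le|x|\le1\}$. For all $d$, $p$ and $\kappa\ge\frac12$, on the family $\mathcal A_n$,

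$$\sup_{\rm readers}\mathbb E\|X^\top\hat s\|_2\asymp\sqrt{\frac{d+\min\{k,n\}}n},\qquad\mathcal B_d(\mathcal A_n)\asymp\sqrt{\frac{d+n}n}. \tag{9}$$

For every fixed $U$ and $k$, Eq. (8) is attained up to an absolute constant once $n$ is large enough. The digital reader uses only quantizers whose cells are intervals.

Up to a factor of two in scale, these noise laws include stochastic rounding at midpoints and, at $\kappa=\frac12$, subtractive dither.

*The construction.* The reader first measures a diffuse baseline query. It then adds geometrically decreasing weights on a few tokens at a time, as in classical coin weighing, and decodes their signs. The final query favors the decoded tokens whose errors point along a fixed output direction (Appendix E). □

## 5 Discussion

The digital bound needs the channels to be reported separately. If a read could return any $pd$ bits about the whole response, it could spend them all on one channel. Theorem 11 with $d=1$ would then give error of order at least $\sqrt{\min\{Tpd,n\}/n}$, matching the transcript count. We do not know what happens when a fixed output projection precedes the digitization. The exact model is unaffected, since it already permits any processing of the responses.

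Sharpness is proved on $\mathcal A_n$. We do not claim that Eq. (7) can be reversed for every family. Key rounding and correlated encoders lie outside the model.

**Takeaway**

- **Count the bits of one channel.** With independent bounded errors, $T$ channelwise $p$-bit reads are worth at most $2^{Tp}$ fixed queries, up to a constant factor in the width.
- **Dither limits the value of precision.** An exact read of a dithered cache obeys the same bound as a two-bit read.
- **The supremum can be expensive.** On $\mathcal A_n$ with $d\le cn$, approaching the uniform error takes a budget of order $n$.

## A External results used in the proofs

Write $\gamma_n$ for the standard Gaussian law on $\mathbb R^n$, and $B_1,B_2$ for the unit balls of $\ell_1,\ell_2$.

**Theorem 12 (Transport inequality; Talagrand, 1996).** If $\mu$ has relative entropy $D$ with respect to $\gamma_n$, there is a coupling of $\zeta\sim\mu$ and $\zeta'\sim\gamma_n$ with $\mathbb E\|\zeta-\zeta'\|_2^2\le2D$.

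**Theorem 13 (Majorizing measures; Talagrand, 2021, Theorem 2.10.1).** For every finite $U\subset\mathbb R^d$ there are sets $U_l\subset U$ with $|U_l|\le2^{2^l}$ and maps $\pi_l:U\to U_l$ such that $\sum_{l\ge0}2^{l/2}\|u-\pi_l(u)\|_2\le Cg(U)$ for all $u\in U$.

**Theorem 14 (Bernoulli minoration; Ledoux & Talagrand, 1991, Theorem 4.15).** There is an absolute constant $L$ with the following property. If $F\subset\mathbb R^N$ satisfies $\mathbb E\sup_{t\in F}|\langle\varepsilon,t\rangle|\le\beta$, then for every $\delta>0$ it is covered by at most $\exp(L^2\beta^2/\delta^2)$ translates of $L\beta B_1+\delta B_2$.

**Theorem 15 (Geometric Brascamp–Lieb inequality; Ball, 1989).** Let unit vectors $\theta_i$ in a Euclidean space $H$ and weights $c_i>0$ satisfy $\sum_ic_i\theta_i\theta_i^\top=I_H$. For integrable $F_i:\mathbb R\to[0,\infty)$,

$$\int_H\prod_iF_i(\langle x,\theta_i\rangle)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R}F_i\Big)^{c_i}.$$

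We also use three elementary facts.

- **(F1)** $\mathbb E\|\varepsilon^\top s\|_2\ge\sqrt{d/3}\,\|s\|_2$.
- **(F2)** If $Z_1,\dots,Z_d$ are independent, centered and bounded by $\rho$, then $\mathbb E\|Z\|_U\le\sqrt{\pi/2}\,\rho\,g(U)$.
- **(F3)** In Definition 2, $\|m_j\|_2^2\le2D_j$.

The first two follow from Lemmas 23 and 26 of Anonymous (2026). For (F3), the entropy inequality gives $\langle w,m_j\rangle\le D_j+\sum_i\log\cosh w_i\le D_j+\|w\|_2^2/2$, and we take $w=m_j$.

## B Proofs for the first reduction

Given $X$, draw independent signs with $\mathbb E[\varepsilon_{ij}\mid X]=X_{ij}$. Unconditionally they are independent and uniform. In both models $\Pi$ will be a function of $X$, so $M=\mathbb E[X\mid\Pi]$.

**Digital reads.** Put $\rho=r(S)$. Let $\Pi$ consist of all the responses together with one further symbol per channel,

$$N_j=\lfloor\langle X^j,\hat s\rangle/\rho\rfloor.$$

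A transcript $y$ determines every query and every quantizer. The event $\{\Pi=y\}$ therefore has the form $\bigcap_j\{X^j\in A_j(y)\}$. Put $p_j(y)=\Pr\{X^j\in A_j(y)\}$. The pairs $(X^j,\varepsilon^j)$ remain independent given $\Pi$, and $f_j\le1/p_j(\Pi)$.

Let $y^j$ be the symbols of channel $j$. Let $q$ be the probability law on such strings given by $q(y^j)=\frac132^{-Tp-|N_j|}$. The function $q(y^j)\prod_{j'\ne j}p_{j'}(y)$ is the law of the transcript when the symbols of channel $j$ are replaced by an independent draw from $q$. It sums to one, so

$$\Lambda_j=\log\frac{q(\Pi^j)}{p_j(\Pi)}\quad\text{satisfies}\quad\mathbb Ee^{\Lambda_j}\le1. \tag{10}$$

Since $\langle m_j,\hat s\rangle/\rho\in[N_j,N_j+1]$, (F3) gives $|N_j|\le1+\sqrt{2D_j}$. Hence

$$D_j\le\log\frac1{p_j(\Pi)}\le\Lambda_j+Tp\log2+\log6+\sqrt{2D_j}\,\log2 .$$

The last term is at most $\sqrt{D_j}\le(D_j+1)/2$. Thus $D_j/2\le\Lambda_j+3Tp$, and Eq. (10) bounds the leakage.

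Given $\Pi$, the variables $\langle X^j-m_j,\hat s\rangle$ are independent, centered and bounded by $\rho$. Applying (F2) to them proves Eq. (3).

**Lemma 16 (Slices of product densities).** Let $\varphi_1,\dots,\varphi_n$ be probability densities on $\mathbb R$, bounded everywhere by $\kappa'$. The integral of $\prod_i\varphi_i(x_i)$ over any affine subspace of codimension $\tau$ is at most $(\sqrt e\,\kappa')^\tau$.

*Proof.* Write the subspace as $x^0+H$, and let $\sqrt{c_i}\,\theta_i$ be the projection of $e_i$ onto $H$, with $\theta_i$ a unit vector when $c_i>0$. Then $0\le c_i\le1$, $\sum_ic_i\theta_i\theta_i^\top=I_H$ and $\sum_i(1-c_i)=\tau$.

Bound each factor with $c_i=0$ by $\kappa'$, and each other factor by $(\kappa')^{1-c_i}\varphi_i^{c_i}$. Apply Theorem 15 to $F_i(t)=\varphi_i(x_i^0+\sqrt{c_i}\,t)$. The integral is then at most $(\kappa')^\tau\prod_{c_i>0}c_i^{-c_i/2}$. The inequality $-c\log c\le1-c$ finishes the proof. □

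**Exact reads.** Count $\hat s$ as read number $T+1$, and put $\tau=\min\{T+1,n\}$. Orthonormalize the first $\tau$ queries in order to obtain $v_1,\dots,v_\tau$. When a query lies in the span of the earlier vectors, use the first standard basis vector outside that span instead. Let $\Pi\in\mathbb R^{\tau\times d}$ have rows $X^\top v_t$. It determines $\hat s$ and $X^\top\hat s$, so $X^\top\hat s=M^\top\hat s$ and Eq. (3) holds.

For $y\in\mathbb R^{\tau\times d}$, let $A(y)$ have rows $v_t(y_1,\dots,y_{t-1})$, and let $y^j$ be the $j$th column of $y$. We claim that, whenever the columns of $X$ are independent with densities $\varphi^j$, the transcript has density

$$\prod_jp_j(y),\qquad p_j(y)=\int_{\{x:\,A(y)x=y^j\}}\varphi^j . \tag{11}$$

To see this, complete $v_1,\dots,v_t$ by Gram–Schmidt to the rows of an orthogonal matrix $O_t$, with $O_0=I$. The map $O_{t-1}X\mapsto O_tX$ fixes the first $t-1$ rows. It acts on the other rows by an orthogonal matrix that depends only on the fixed rows. By Fubini's theorem it is a bijection preserving Lebesgue measure. Composing these maps and integrating out the last $n-\tau$ rows gives Eq. (11).

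Given $\varepsilon$, the entries of $X$ are still independent. Their densities are multiplied by $1+\varepsilon_{ij}x$, so they are bounded by $2\kappa$. Apply Eq. (11) conditionally on $\varepsilon$, and write $p_j(y\mid\varepsilon^j)$ for its factors. By Bayes' rule and Lemma 16, $\Pi$ is a product observation with

$$f_j=\frac{p_j(\Pi\mid\cdot\,)}{p_j(\Pi)}\le\frac{(2\sqrt e\,\kappa)^\tau}{p_j(\Pi)}.$$

Let $q$ be the density of $N(0,2I_\tau)$. By Eq. (11), $q(y^j)\prod_{j'\ne j}p_{j'}(y)$ is the transcript density when column $j$ is replaced by an independent $N(0,2I_n)$ vector. Thus Eq. (10) holds again, and

$$D_j\le\Lambda_j+\tau\log(4\sqrt{\pi e}\,\kappa)+\|\Pi^j\|_2^2/4 .$$

Taking conditional means in $\Pi^j=A(\Pi)X^j$ gives $\Pi^j=A(\Pi)m_j$. By (F3), $\|\Pi^j\|_2^2\le2D_j$. Consequently

$$D_j/2\le\Lambda_j+2T\log(12\kappa)\le\Lambda_j+4k,$$

which proves Theorem 3. □

## C Proof of the structure theorem

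In this appendix $|\cdot|$ denotes the Euclidean norm of a vector.

*Proof of Lemma 5.* The Mehler kernel

$$\ell(x,z)=(1-a^2)^{-n/2}\exp\Big(\frac{|z|^2}2-\frac{|z-ax|^2}{2(1-a^2)}\Big)$$

is symmetric in $x,z$ and integrates to one against $\gamma_n$ in either variable. Take the coupling $(\zeta,\zeta')$ of Theorem 12 for $\mu=f\gamma_n$. Then $P_af(z)=\mathbb E\,\ell(\zeta,z)$. For fixed $z$, Jensen's inequality under the probability weight $\ell(\zeta',z)$ gives

$$\log P_af(w+z)\ge\mathbb E\Big[\ell(\zeta',z)\log\frac{\ell(\zeta,w+z)}{\ell(\zeta',z)}\Big].$$

Integrate over $z\sim\gamma_n$. Under the resulting weighted law, $(\zeta,\zeta')$ keeps its distribution. Moreover $z=a\zeta'+\sqrt{1-a^2}\,W$, with $W$ standard Gaussian and independent of the pair. The logarithm equals

$$\frac{|w+z|^2-|z|^2}2-\frac{|w-a(\zeta-\zeta')+\sqrt{1-a^2}\,W|^2-(1-a^2)|W|^2}{2(1-a^2)} .$$

Its expectation is

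$$\frac{|w|^2}2-\frac{\mathbb E|w-a(\zeta-\zeta')|^2}{2(1-a^2)}.$$

Expanding the square, with $\mathbb E(\zeta-\zeta')=m$ and $\mathbb E|\zeta-\zeta'|^2\le2D$, gives Eq. (4). □

*Proof of Theorem 6.* **The exponential inequality.** Put $\tilde f_j(x)=f_j(\operatorname{sign}x)$, with the sign taken coordinatewise. This is a bounded density with respect to $\gamma_n$. It has relative entropy $D_j$ and mean $\sqrt{2/\pi}\,m_j$.

Choose $a_j\in(-1,1)$ with $a_j/(1-a_j^2)=u_j$. Then $a_j^2/(1-a_j^2)=a_ju_j\le u_j^2$. Define

$$\mathcal L(\Pi)=\int\prod_jP_{a_j}\tilde f_j(z)\,\gamma_n(dz).$$

By conditional independence, $\prod_jf_j(x^j)=2^{nd}\Pr\{\varepsilon=x\mid\Pi\}$ for each sign array $x$. This quantity has expectation one. Since $\mathcal L$ is an average of such products over a law of $x$ that does not depend on $\Pi$, we have $\mathbb E\mathcal L=1$.

Now fix $\Pi$. For any $w\in\mathbb R^n$, a Gaussian shift gives

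$$\mathcal L=\mathbb E_Z\Big[e^{-\langle w,Z\rangle-|w|^2/2}\prod_jP_{a_j}\tilde f_j(w+Z)\Big].$$

Jensen's inequality, Lemma 5 and $\sum_ju_j^2=1$ yield

$$\log\mathcal L\ge\sqrt{2/\pi}\,\langle Mu,w\rangle-|w|^2-\sum_ju_j^2D_j .$$

The choice $w=Mu/\sqrt{2\pi}$ proves Eq. (5).

**Chaining.** Put $Q=|Mu|^2/(2\pi)$ and $\bar D=\sum_ju_j^2D_j$. By convexity, $\mathbb Ee^{\bar D/2}\le\sum_ju_j^2\,\mathbb Ee^{D_j/2}\le e^k$. Hölder's inequality then gives, for every unit vector $u$,

$$\mathbb Ee^{|Mu|^2/(6\pi)}\le\big(\mathbb Ee^{Q-\bar D}\big)^{1/3}\big(\mathbb Ee^{\bar D/2}\big)^{2/3}\le e^k. \tag{12}$$

It suffices to treat finite $U$. Take $U_l$ and $\pi_l$ from Theorem 13, and let $l_0\ge0$ be the least integer with $2^{l_0}\ge k$. The set $V_l=(U_l\cup(U_{l+1}-U_l))\setminus\{0\}$ has at most $2^{4\cdot2^l}$ elements. Put

$$R=\sup_{l\ge l_0}\max_{v\in V_l}\frac{|Mv|}{2^{l/2}|v|}.$$

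Eq. (12) and a union bound give $\Pr\{R^2>6\pi t\}\le\sum_{l\ge0}e^{-2^l(t-4)}$ for $t\ge5$. Hence $\mathbb ER\le C$. Telescoping from level $l_0$,

$$|Mu|\le R\Big[2^{l_0/2}r(U)+\sum_{l\ge l_0}2^{l/2}|\pi_{l+1}(u)-\pi_l(u)|\Big]\le CR\big[\sqrt k\,r(U)+g(U)\big]$$

for all $u\in U$. This proves Eq. (6). □

*Proof of Corollary 8.* Fix the protocol's randomness, and let each player append the sign of $\langle\varepsilon^j,\hat s\rangle$, breaking ties arbitrarily. Each transcript event is a product set. Hence $\Pi$ is a product observation, and $\mathbb E\sum_jD_j=H(\Pi)\le(B+d)\log2$.

Let $u^*$ be the vector of appended signs divided by $\sqrt d$. Sum Eq. (5) over its $2^d$ possible values and apply Jensen's inequality:

$$\mathbb E|Mu^*|^2\le2\pi\log2\,\big(d+(B+d)/d\big).$$

The quantity to be bounded equals $d^{-1/2}\,\mathbb E\langle\hat s,Mu^*\rangle$, which is at most $d^{-1/2}(\mathbb E|Mu^*|^2)^{1/2}$. □

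## D Proofs for the second reduction

*Proof of Theorem 9.* Take $\Pi$ and $M$ from Theorem 3. Since $\|M^\top\hat s\|_U\le r(S)\sup_{u\in U}\|Mu\|_2$, Eqs. (3) and (6) give Eq. (8).

**A small net.** Put $\beta=\mathcal B_d^{[k]}(S)$. Applying (F1) to singletons gives $\sqrt d\,r(S)\le\sqrt3\,\beta$. Define a norm on $\mathbb R^n$ by

$$\|s\|_*=\min\{\sqrt d\,\|x\|_1+\sqrt k\,\|y\|_2:s=x+y\}.$$

Let $S'\subset S$ have $2^k$ points. The set $F=\{s\otimes u_0:s\in S'\}\subset\mathbb R^{n\times d}$ satisfies the hypothesis of Theorem 14 with this $\beta$. For $\delta=2L\beta/\sqrt k$, the cover has at most $e^{k/4}<2^k$ members. Two distinct points $s,s'\in S'$ therefore satisfy

$$(s-s')\otimes u_0=t_1+t_2,\qquad\|t_1\|_1\le2L\beta,\quad\|t_2\|_2\le2\delta,$$

where the norms of the arrays are entrywise. Multiplying by $u_0$ gives $s-s'=t_1u_0+t_2u_0$. Here $\sqrt d\,\|t_1u_0\|_1\le\|t_1\|_1$ and $\|t_2u_0\|_2\le\|t_2\|_2$, so $\|s-s'\|_*\le6L\beta$.

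Take a maximal set $S_0\subset S$ whose pairwise distances exceed $6L\beta$. By the previous paragraph it has fewer than $2^k$ points. By maximality it is a $6L\beta$-net of $S$.

**The three terms.** Write $\hat s=s_0+x+y$, with $s_0\in S_0$ and $\sqrt d\,\|x\|_1+\sqrt k\,\|y\|_2\le6L\beta$. Conditional Jensen gives

$$\mathbb E\max_{s_0\in S_0}\|M^\top s_0\|_2\le\mathcal B_d(S_0)\le\beta.$$

The entries of $M$ lie in $[-1,1]$, so $\|M^\top x\|_2\le\sqrt d\,\|x\|_1\le6L\beta$.

For the last term we have both $\|y\|_2\le6L\beta/\sqrt k$ and $\|y\|_2\le2r(S)+\|x\|_1\le C\beta/\sqrt d$. Theorem 6 then gives

$$\mathbb E\|M^\top y\|_2\le C\beta\,\frac{\sqrt d+\sqrt k}{\max\{\sqrt d,\sqrt k\}}\le2C\beta .$$

The remainder in Eq. (3) is at most $\sqrt{\pi d/2}\;r(S)\le C\beta$. This proves Eq. (7). □

## E Sharpness in both models

**Queries.** Put $\eta=n^{-1/2}$. Let $\bar a$ be uniform on the last $\lceil n/2\rceil$ tokens, and let $Y=X^\top\bar a$. For $z\ge0$ supported on the other tokens with $\|z\|_2\le1$, define

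$$a(z)=\eta z+(1-\eta\|z\|_1)\,\bar a .$$

Since $\eta\|z\|_1<1$ and $\|a(z)\|_2^2\le3/n$, this query lies in $\mathcal A_n$. Let $\sigma=\operatorname{sign}X$. In both models $\mathbb E[X\mid\sigma]=\mu\sigma$ for a constant $\mu\ge\frac12$.

A *probe* takes $z=(2^{-1},\dots,2^{-q})$ on a fresh block of $q$ tokens, shortened if the tokens run out. The $2^q$ sums $\sum_{i\le q}\pm2^{-i}$ are spaced $2^{1-q}$ apart. Knowing such a sum with error below $2^{-q}$ therefore identifies its signs.

**Digital decoding.** Put $T_0=\lfloor T/2\rfloor\ge T/3$ and $q=\lceil p/2\rceil$. Assume for now that $pT_0\ge7$, so that $pT_0\ge q+3$. Partition $[-2\eta,2\eta]$ into $2^{q+2}$ intervals of length $\eta2^{-q}$, and add the two outer rays. By $2^p$-ary search, $T_0$ reads of $\bar a$ locate every $Y_j$ in this partition.

Call channel $j$ *good* if $|Y_j|\le2\eta$. Since $\mathbb EY_j^2\le2\eta^2$, each channel is good with probability at least $\frac12$. In a good channel the baseline is known within $\eta2^{-q-1}$. One probe, read through $2^q\le2^p$ intervals, then identifies $q$ signs. The reader makes up to $T_0$ probes.

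**Exact decoding.** One read gives $Y$, and we call every channel good. Put $q=\max\{1,\lfloor\log_2(2\kappa)\rfloor\}$. If $q=1$, a probe reveals a row of $X$. If $q\ge2$, then $|X_{ij}-\sigma_{ij}|\le2^{-q}$, so a probe gives each signed sum with error below $2^{-q}$. The reader makes up to $T-1$ probes.

In both models the reader now knows, in every good channel, the signs of the first $\ell$ rows, for a fixed $\ell\ge c\min\{k,n\}$.

**The final query.** Fix a nonzero $u\in U$, and let $u'$ be its restriction to the good channels. Then

$$\mathbb E\|u'\|_2\ge\mathbb E\|u'\|_2^2/\|u\|_2\ge\|u\|_2/2.$$

For $i\le\ell$, put $\xi_i=\sum_j\sigma_{ij}u'_j$ and $z_i=\ell^{-1/2}\mathbf 1\{\xi_i>0\}$. The reader outputs $\hat s=a(z)$.

Negating the last $\lceil n/2\rceil$ rows preserves the good channels and $z$, and it negates $Y$. The baseline therefore contributes zero to $\mathbb E\langle X^\top\hat s,u\rangle$. The signs in the bad channels are independent of $z$ given $Y$, so they also contribute zero. By symmetry and the scalar case of (F1), $\mathbb E[(\xi_i)_+\mid Y]\ge\|u'\|_2/(2\sqrt3)$. Hence

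$$\mathbb E\|X^\top\hat s\|_U\ge\frac{\eta\mu}{\sqrt\ell}\sum_{i\le\ell}\mathbb E(\xi_i)_+\ge c\,\|u\|_2\sqrt{\frac{\min\{k,n\}}n}. \tag{13}$$

In the omitted digital case $pT_0<7$, we have $k\le18$. There the fixed query $\bar a$ already attains the right side of Eq. (13), because $\mathbb E|\langle Y,u\rangle|\ge\eta\|u\|_2/\sqrt3$.

**Conclusion.** By Jensen's inequality, the fixed query $\bar a$ has error at least $\mu\,\mathbb E\|\sigma^\top\bar a\|_U$. In the Euclidean case this is at least $c\sqrt{d/n}$ by (F1). For any fixed $U$ it is at least $c\,g(U)/\sqrt n$ once $n$ is large, by the central limit theorem. Together with Eq. (13), this proves every lower bound in Theorem 11. The bound for $\mathcal B_d(\mathcal A_n)$ is the digital case with $k\ge n$.

For the upper bounds, $r(\mathcal A_n)\le2/\sqrt n$, so Eq. (8) gives $C\sqrt{(d+k)/n}$. Moreover, $X=\mathbb E[\varepsilon\mid X]$ in the coupling of Appendix B. Every reader's error is therefore at most

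$$\mathcal B_d(\mathcal A_n)\le\frac2{\sqrt n}\,\mathbb E\|\varepsilon\|_{\rm op}\le C\sqrt{\frac{d+n}n}.$$

The last step is the standard norm bound for sign matrices, which is also Theorem 6 with $\Pi=\varepsilon$. This proves Theorem 11. □
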